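\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nf}{N_{\mathrm f}}
\newcommand{\Nc}{N_{\mathrm c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\HC}{HC}

\title{How long a bar can moments force?\\
A dimension law for persistent homology,\\
with a sharp Euclidean filling inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaleche observed that holes of different homological dimensions are all forced once an adversary
has to match fourth moments. We determine how far this observation extends. Say that the order-$N$
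moments of a compactly supported probability measure on $\R^D$ \emph{force} ratio $\rho$ in
dimension $k$, where $1\le k<D$, if every such measure with exactly these moments has, in the
\v{C}ech barcode of its support, a $k$-dimensional bar with death-to-birth ratio at least $\rho$.
We prove that no ratio above $\binom{N+D}{D}^{1/k}$ is ever forced. The resulting lower bound on
$N$ is attained up to an absolute constant factor for all $k$, $D$ and $\rho>1$. In high ambient
dimension it is asymptotically exact: for fixed $N\ge4$ and $\rho>1$, the largest dimension in
which ratio $\rho$ can be forced is $(N+o(1))\log D/\log\rho$. Orders $N\le3$ force no bar.

The main ingredient is a geometric inequality with no dimensional constant. A $k$-dimensional
\v{C}ech bar of ratio $\rho$ needs at least $\rho^k$ points in any Euclidean space, and
$4(k+1)^3\rho^k$ points in $\R^{k+1}$ suffice. The proof applies Morse theory to a Gaussian kernel
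density, with the bandwidth as an extra coordinate. The same argument shows that the $k$-cycles of
a compact set $K\subset\R^D$ bound in its $R$-neighbourhood for every $R>\HC_k(K)^{1/k}$, where
$\HC_k$ is Hausdorff content with respect to ambient balls. The constant $1$ here is optimal for
every $1\le k<D$.
\end{abstract}

\section{Introduction}
A monitor that records moments of a distribution protects a topological feature only if no
distribution with the same moments lacks that feature. Kaleche \cite{kaleche} studies this question
for embedding streams. Besides a scale law $\log(1/f)/(2\varepsilon)$ for polynomial tests of a
feature of scale $\varepsilon$ and mass $f$, that paper reports an adversarial experiment. A broken
loop stays broken while it is made to match the mean, covariance and local density of a circle, and
the hole returns when kurtosis is added. For shells the threshold is order four in both $H_1$ and
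$H_2$. The paper records this independence of homological dimension as an observation about its own
families, and stresses that its law certifies no order as sufficient.

We ask for the strongest sufficiency statement that could be true. The monitor may choose the
reference distribution, and it knows all moments through order $N$ exactly. How long a bar can it
guarantee? Order four is indeed the first order at which anything is forced, in every homological
dimension $k\ge1$. The length of the forced bar, however, is at most the $k$-th root of the number
of moments, when length is measured as death over birth. Our contributions:
\begin{enumerate}
\item \textbf{A dimension-free bound on bars} (\S\ref{sec:law}). Every $k$-dimensional \v{C}ech bar
of $n$ points in Euclidean space, $k\ge1$, has ratio at most $n^{1/k}$. This determines the number
of points needed for a given ratio up to a factor $4(k+1)^3$.
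\item \textbf{A two-sided law for the forcing order} (\S\ref{sec:law}). For $1\le k<D$ and
$\rho>1$, the least order at which some measure on $\R^D$ forces a ratio above $\rho$ lies between
$\Nc$ and $28\Nc$. Here $\Nc$ is the least $N$ with $\binom{N+D}{D}>\rho^k$.
\item \textbf{The exact exponent in high dimension} (\S\ref{sec:exact}). We construct measures that
force ratio $\binom{N+D}{D}^{(1-o(1))/k}$ as $D\to\infty$, provided that $N\ge4$, $k=o(D)$ and
$\log k=o(\log\binom{N+D}{D})$. In \S\ref{sec:predict} we deduce exact orders and evaluate the
shell of \cite{kaleche}.
\item \textbf{A sharp filling inequality} (\S\ref{sec:content}). For compact subsets of Euclidean
space, the best constant in the bound of filling radius by Hausdorff content is $1$, in every
positive dimension and codimension.
\end{enumerate}

\section{Setup and related work}\label{sec:setup}
\textbf{Bars.} Throughout, $1\le k<D$, homology has coefficients in a fixed field, and $B(x,r)$ is
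a closed ball. For compact $X\subset\R^D$ put $X^r=\{y:\dist(y,X)<r\}$. By the nerve theorem these
sets carry the \v{C}ech persistent homology of $X$. Define
\[
\pi_k(X)=\sup\{R/r:\ 0<r\le R,\ H_k(X^r)\to H_k(X^R)\text{ is nonzero}\},
\]
with $\pi_k(X)=1$ if there is no such pair. For finite $X$ this is the largest death-to-birth ratio
of a $k$-dimensional bar. We call an inclusion $A\subset A'$ \emph{$k$-trivial} if it is a
composition $A\to W\to A'$ in which $W$ is homotopy equivalent to a finite CW complex of dimension
at most $k-1$. Such an inclusion is zero on $H_k$.

\textbf{Forcing.} A \emph{measure} is a compactly supported Borel probability measure on $\R^D$.
Write $\nu\sim_N\mu$ if $\int p\,d\nu=\int p\,d\mu$ for all polynomials of degree at most $N$. These
polynomials form a space of dimension $M(N,D)=\binom{N+D}{D}$. The ratio forced by $\mu$ and the
best forced ratio are
\[
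\Phi_{k,N}(\mu)=\inf_{\nu\sim_N\mu}\pi_k(\supp\nu),\qquad F_k(N,D)=\sup_\mu\Phi_{k,N}(\mu).
\]
Both are nondecreasing in $N$. For $\rho>1$ the \emph{forcing order} and the \emph{counting order}
are
\[
\Nf(k,\rho,D)=\min\{N:F_k(N,D)>\rho\},\qquad \Nc(k,\rho,D)=\min\{N:M(N,D)>\rho^k\}.
\]
The order $\Nf$ is a best case over reference measures, so a lower bound on it applies to all of
them. It is a different quantity from the degree of a localised polynomial test, which is what the
scale law of \cite{kaleche} bounds.

\textbf{Points needed for a long bar.} Bobrowski, Kahle and Skraba \cite[Lemma 4.1]{bks} proved
that ratio $\rho$ needs $c(k,D)\rho^k$ points. The minimal number also appears in the study of
persistent Betti numbers by Bauer and Pausinger \cite{bp}. The closest work is that of Bobrowski and
Skraba \cite{bs}, who show that for highly persistent cycles the minimum is asymptotically attained
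by coverings of the $k$-sphere. For fixed $k,D$ and $\rho\to\infty$ their result is more precise
than ours. We need a bound at every ratio, such as $\rho=2$, with $k$ and $D$ unbounded. In that
range Sheehy's random projection theorem \cite{sheehy} implies that exponentially many points in
$k$ are needed, but does not identify the base.

\textbf{Filling inequalities.} Filling radius and Urysohn width are bounded by Hausdorff content in
general metric spaces \cite{llnr,papasoglu}, and Nabutovsky \cite[Theorem 1.4]{nabutovsky} obtained
a constant linear in $k$. This gives $\pi_k(X)\le Ck\,|X|^{1/k}$, which excludes no ratio below
$Ck$. See \cite{bcm} for the relation between widths and lifespans of bars. With the volume of a
cycle in place of content, the sharp Euclidean inequality is due to Bombieri and Simon
\cite{bombieri}.

\textbf{Borrowed tools.} Our barrier is the forward-time version of the kernel in Huisken's
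monotonicity formula \cite{huisken}, and barriers of this kind belong to mean curvature flow in
arbitrary codimension \cite{ambrosio}. Deducing Morse index bounds from a trace inequality follows
Sha \cite{sha}, and studying the topology of a space-time region follows White \cite{white}. On the
moment side we use Tchakaloff's argument \cite{tchakaloff} and the sum-of-squares argument familiar
from flat moment matrices \cite{curto}. Di Dio and Kummer \cite{didio} showed that Tchakaloff's
count of atoms can be nearly necessary. Our examples must in addition place their atoms near an
efficient covering of a sphere.

\section{A moment-order law for forcing a hole}\label{sec:law}
\subsection{The lower bound}
A \emph{$k$-barrier} is a positive smooth function $u(y,t)$ on $\R^D\times[-\tau,\infty)$, for some
$\tau>0$, that tends to $0$ as $|y|+t\to\infty$ and satisfies
\begin{equation}\label{eq:barrier}
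\partial_tu\ \ge\ \tr_P\nabla_y^2u\qquad\text{for every $k$-dimensional subspace }P\subset\R^D .
\end{equation}
Here $\tr_P$ is the trace of the restriction of a quadratic form to $P$.

We use the following standard form of Morse theory on a manifold $W$ with boundary
\cite{braess,laudenbach}. Let $h:W\to\R$ be smooth, with $dh$ nowhere zero and $h|_{\partial W}$ a
Morse function. Let $\beta$ be a regular value of $h|_{\partial W}$, and suppose that
$\{h\le\beta'\}$ is compact for some $\beta'>\beta$. Then $\{h\le\beta\}$ is homotopy equivalent to
a finite CW complex with one cell for each critical point of $h|_{\partial W}$ below level $\beta$
at which $h$ increases into $W$. The dimension of the cell is the Morse index.

\begin{lemma}[barriers remove $k$-cycles]\label{lem:morse}
Let $A\subset A'\subsetneq\R^D$, and let $u$ be a $k$-barrier with
\[
\inf_{y\in A}u(y,0)\ >\ \sup_{y\notin A',\ t\ge-\tau}u(y,t).
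\]
Then $A\subset A'$ is $k$-trivial.
\end{lemma}

\begin{proof}
By Sard's theorem there is a regular value $c>0$ of $u$ strictly between the two sides. The set
$W=\{(y,t):t>-\tau,\ u(y,t)\ge c\}$ is a bounded manifold with boundary. It contains $A\times\{0\}$,
and the projection $(y,t)\mapsto y$ maps it into $A'$. The level set $\{u=c\}$ is compact, so on it
$\nabla^2u$ is bounded and $|\nabla u|\ge2\lambda_0$ for some $\lambda_0>0$. Here $\nabla$ involves
all $D+1$ variables.

Put $h(y,t)=\langle a,y\rangle-t$. For almost every $a\in\R^D$ the function $h|_{\partial W}$ is
Morse, by Sard's theorem for the Gauss map. Take such an $a$ with $|a|\le1$, small enough that
$|\langle a,y\rangle|<\tau/4$ on $W$. Then $W\cap\{h\le\tau/2\}$ lies in $\{t\ge-3\tau/4\}$ and is
compact. Choose a regular value $\beta\in(\tau/4,\tau/2)$ of $h|_{\partial W}$. The set
$W_\beta=W\cap\{h\le\beta\}$ contains $A\times\{0\}$, so the inclusion $A\subset A'$ factors through
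$W_\beta$. It remains to bound the dimensions of its cells.

Consider a critical point of $h|_{\partial W}$ at which $h$ increases into $W$. There
$\nabla u=\lambda(a,-1)$ with $\lambda>0$, and therefore $\partial_tu=-\lambda\le-\lambda_0$. The
tangent space of $\partial W$ consists of the vectors $\tilde v=(v,\langle a,v\rangle)$ with
$v\in\R^D$. Differentiating $u=c$ twice along a curve in $\partial W$ shows that the Hessian of
$h|_{\partial W}$ is $-\lambda^{-1}\nabla^2u(\tilde v,\tilde v)$.

If the index were at least $k$, there would be a $k$-dimensional subspace $P\subset\R^D$ with
$\nabla^2u(\tilde v,\tilde v)>0$ for all nonzero $v\in P$. Summing over an orthonormal basis of $P$
and using \eqref{eq:barrier} would give
\[
0<\tr_P\nabla^2_yu+C|a|\le\partial_tu+C|a|\le-\lambda_0+C|a|,
\]
with $C$ depending only on $u$, $c$ and $k$. This is impossible once $|a|<\lambda_0/C$. For such
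$a$, every cell has dimension at most $k-1$.
\end{proof}

\begin{lemma}[Gaussian barriers]\label{lem:gauss}
For $x\in\R^D$ and $r>0$ put $\sigma^2=r^2+2kt$ and
\[
G_{x,r}(y,t)=\Big(\frac r\sigma\Big)^k\exp\Big(\frac k2-\frac{k|y-x|^2}{2\sigma^2}\Big),
\qquad t\ge-\frac{r^2}{4k}.
\]
Then $G_{x,r}$ is a $k$-barrier, $G_{x,r}(\cdot,0)\ge1$ on $B(x,r)$, and
$G_{x,r}(y,t)\le(r/|y-x|)^k$ for all $t$ and all $y\ne x$.
\end{lemma}

\begin{proof}
Write $z=y-x$, and let $z_P$ be its orthogonal projection to $P$. Then
\[
\frac{\partial_tG}{G}=-\frac{k^2}{\sigma^2}+\frac{k^2|z|^2}{\sigma^4},\qquad
\frac{\tr_P\nabla_y^2G}{G}=-\frac{k^2}{\sigma^2}+\frac{k^2|z_P|^2}{\sigma^4},
\]
which gives \eqref{eq:barrier}. The bound at $t=0$ is immediate. With $v=|z|^2/\sigma^2$ we have
$G=(r/|z|)^k(ve^{1-v})^{k/2}\le(r/|z|)^k$. Together with $G\le e^{k/2}(r/\sigma)^k$, this gives
decay at infinity.
\end{proof}

The next theorem is stated in the variables of \cite{kaleche}: a scale, a mass, and the set of
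centres of occupied balls.

\begin{theorem}[mass--scale inequality]\label{thm:mass}
Let $\mu$ be a measure with support $X$, let $\varepsilon>0$ and $0<f\le1$, and put
$O=\{y:\mu(B(y,\varepsilon))\ge f\}$. If $R>\varepsilon f^{-1/k}$, then $O\subset X^R$ is
$k$-trivial. In particular, every nonempty finite set $X\subset\R^D$ satisfies
\[
\pi_k(X)\le|X|^{1/k}.
\]
\end{theorem}

\begin{proof}
The function $u=\int G_{x,\varepsilon}\,d\mu(x)$ is a $k$-barrier, because \eqref{eq:barrier} is
linear in $u$ for each $P$ and $X$ is compact. By Lemma~\ref{lem:gauss}, $u(\cdot,0)\ge f$ on $O$,
while $u(y,t)\le(\varepsilon/R)^k<f$ for $y\notin X^R$. Lemma~\ref{lem:morse} applies. For the last
claim take $\mu$ uniform on $X$ and $f=1/|X|$, so that $X^\varepsilon\subset O$.
\end{proof}

Thus an occupied $k$-cycle that survives in $X^R$ has $\log(1/f)\ge k\log(R/\varepsilon)$. In this
sense homological dimension is already present in the numerator of the scale law of \cite{kaleche}.

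\begin{theorem}[limit on forced bars; all $N$, all $1\le k<D$]\label{thm:lower}
For every measure $\mu$ there is $\nu\sim_N\mu$ with $\supp\nu\subset\supp\mu$ and
$\pi_k(\supp\nu)\le M(N,D)^{1/k}$, simultaneously for all $k$. Hence
\[
\boxed{\;F_k(N,D)\ \le\ \binom{N+D}{D}^{1/k}\;}
\]
Moreover, $F_k(N,D)=1$ for $N\le3$.
\end{theorem}

\begin{proof}
Let $v(x)\in\R^{M(N,D)-1}$ list the nonconstant monomials of degree at most $N$. The vector
$\bar v=\int v\,d\mu$ lies in the convex hull of the compact set $v(\supp\mu)$. By Carath\'eodory's
theorem it is a convex combination of at most $M(N,D)$ points of that set. This defines $\nu$, and
Theorem~\ref{thm:mass} gives the bound.

For the last claim it suffices to treat $N=3$. Work in the affine hull $V$ of $\supp\mu$, which we
may assume is not a point, and form $v$ in coordinates on $V$. If $\bar v$ were not interior to the
convex hull of $v(V)$, a supporting hyperplane would give a nonzero polynomial $p\ge0$ on $V$, of
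degree at most $3$, with $\int p\,d\mu=0$. A nonnegative polynomial has even degree, so $p$ would be
a sum of squares of affine functions. It could not then vanish on a set that affinely spans $V$.

So $\bar v$ is interior to the convex hull of finitely many vectors $v(x_i)$. Let $\omega$ be
uniform on a ball of $V$ containing the $x_i$. For small $\eta>0$ the vector
$(\bar v-\eta\int v\,d\omega)/(1-\eta)$ is a convex combination $\sum_iw_iv(x_i)$. The measure
$\nu=\eta\omega+(1-\eta)\sum_iw_i\delta_{x_i}$ satisfies $\nu\sim_3\mu$. Its support is convex, so
it has no bar.
\end{proof}

\paragraph{Vietoris--Rips bars.} By Jung's theorem, the Rips complex of a finite Euclidean set at
diameter $t$ lies in its \v{C}ech complex at radius $t/\sqrt2$. The \v{C}ech complex at radius $R$
lies in the Rips complex at diameter $2R$. Rips bars therefore have ratio at most
$\sqrt2\,|X|^{1/k}$, and the boxed bound holds for the Rips filtration with an extra factor
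$\sqrt2$. In the first of these bounds no smaller absolute constant works, since the $2k+2$ points
$\pm e_i\in\R^{k+1}$ have the Rips bar $[\sqrt2,2)$.

\subsection{A matching upper bound on the order}
Let $S^k$ be the unit sphere of the subspace $E=\R^{k+1}\times\{0\}\subset\R^D$. For $\lambda>1$,
call a compact set $Y\subset S^k$ a \emph{$\lambda$-net} if every point of $S^k$ is within angle
$\arcsin(1/\lambda)$ of $Y$. The next three lemmas are standard, and the second is a crude form of
Rogers' covering bound \cite{rogers}. We include proofs to fix the constants.

\begin{lemma}[nets carry bars]\label{lem:net}
If a compact set $X\subset\R^D$ is within Hausdorff distance $\eta\ge0$ of a $\lambda$-net, then
$\pi_k(X)\ge(1-\eta)/(\lambda^{-1}+\eta)$.
\end{lemma}

\begin{proof}
We may assume the right side exceeds $1$. Put $\theta=\arcsin(1/\lambda)$. Unit vectors $e,y$ at
angle at most $\theta$ satisfy $|e\cos\theta-y|\le\sin\theta$. So the sphere $\cos\theta\cdot S^k$
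lies in $X^r$ for every $r>\lambda^{-1}+\eta$. Its class is nonzero in
$H_k(\R^D\setminus E^\perp)$, and $X^{1-\eta}$ misses $E^\perp$.
\end{proof}

\begin{lemma}[coverings]\label{lem:cover}
For $i\ge1$ and $\lambda>1$, the sphere $S^i$ has a $\lambda$-net of at most $4(i+1)^3\lambda^i$
points. The unit ball of $\R^i$ is covered by at most that many balls of radius $1/\lambda$.
\end{lemma}

\begin{proof}
Let $s(\varphi)=\int_0^\varphi\sin^{i-1}\big/\int_0^\pi\sin^{i-1}$ be the normalised area of a cap
of angular radius $\varphi$, and put $\theta=\arcsin(1/\lambda)$. Then
$s(\theta)\ge\lambda^{-i}/(\pi i)$. Concavity of the sine gives $s(a\theta)\ge a^is(\theta)$ for
$0\le a\le1$. With $\eta=\theta/(i+1)$ we obtain $s(\theta-\eta)\ge s(\theta)/e$ and
$s(\eta)\ge(i+1)^{-i}s(\theta)$.

Draw $\lceil ei\log(i+1)/s(\theta)\rceil$ independent uniform points. For some outcome, the set $U$
of points at angle more than $\theta-\eta$ from all of them has normalised area at most
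$(i+1)^{-i}$. Now add points, each at angle more than $\theta$ from all earlier ones, for as long as
possible. The $\eta$-caps about the added points are disjoint and lie in $U$, so at most
$1/s(\theta)$ points are added. The result is a $\lambda$-net of size at most
\[
\frac{ei\log(i+1)+2}{s(\theta)}\le\frac{(i+1)^2}{s(\theta)}\le4(i+1)^3\lambda^i .
\]
Each $\theta$-cap lies in a ball of radius $1/\lambda$. Projecting $S^i$ orthogonally onto the unit
ball of $\R^i$ gives the second claim.
\end{proof}

\begin{corollary}[points needed for a bar]\label{cor:points}
For $1\le k<D$ and $\rho>1$, the least size of a set $X\subset\R^D$ with $\pi_k(X)\ge\rho$ lies
between $\rho^k$ and $4(k+1)^3\rho^k$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:mass} with Lemmas~\ref{lem:net} and~\ref{lem:cover}.
\end{proof}

Call a finite set $S\subset\R^m$ \emph{$q$-independent} if every function on $S$ is the restriction
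of a polynomial of degree at most $q$. For $s\in S$ we then fix such a polynomial $\ell_s$ equal to
$1$ at $s$ and to $0$ on the rest of $S$.

\begin{lemma}[rigidity]\label{lem:rigid}
\emph{(i)} Any set of at most $M(q,m)$ points in $\R^m$ becomes $q$-independent after an
arbitrarily small perturbation.
\emph{(ii)} A $q$-independent set is the common zero set of finitely many polynomials of degree at
most $q+1$.
\emph{(iii)} If $\nu\sim_N\mu$, then every polynomial of degree at most $N/2$ that vanishes on
$\supp\mu$ vanishes on $\supp\nu$.
\end{lemma}

\begin{proof}
(i) Place the points one at a time. Some nonzero polynomial of degree at most $q$ vanishes at those
already placed, and we move the next point off its zero set. The evaluation functionals are then
linearly independent.
(ii) Use $1-\sum_s\ell_s(x)$ and the coordinates of $\ell_s(x)(x-s)$ for $s\in S$. These vanish on
$S$. At a common zero $x$ some $\ell_s(x)$ is nonzero, so $x=s$.
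(iii) Integrate the square of the polynomial.
\end{proof}

\begin{theorem}[the law, up to an absolute constant]\label{thm:law}
For all $1\le k<D$ and $\rho>1$,
\[
\max(4,\Nc)\ \le\ \Nf(k,\rho,D)\ \le\ 26\Nc+2\ \le\ 28\Nc .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound put
$\lambda=M(\Nc,D)^{1/k}>\rho$ and $q=13\Nc$. Since $\Nc\ge1$,
\[
\frac{M(q,D)}{M(\Nc,D)}=\prod_{j=1}^D\frac{13\Nc+j}{\Nc+j}\ \ge\ \prod_{j=1}^D\frac{13+j}{1+j}\ \ge\ 4D^3 .
\]
The last inequality reads $35\ge32$ at $D=2$. It follows for larger $D$ by induction, since
$(D+14)/(D+2)\ge(1+1/D)^3$ for $D\ge2$.

As $k+1\le D$, Lemma~\ref{lem:cover} gives a $\lambda$-net of $S^k$ with at most $M(q,D)$ points.
Perturb it in $\R^D$ to a $q$-independent set $S$. By Lemma~\ref{lem:net} we can keep
$\pi_k(S)>\rho$. Let $\mu$ be uniform on $S$, and let $\nu\sim_{2q+2}\mu$. By
Lemma~\ref{lem:rigid}, $\nu$ is supported on $S$, and integrating each $\ell_s$ gives $\nu=\mu$.
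Hence $\Phi_{k,2q+2}(\mu)>\rho$.
\end{proof}

Put $\Lambda=k\log\rho$. The usual estimates for binomial coefficients turn
Theorem~\ref{thm:law} into the following, with absolute implied constants:
\[
\Nf\asymp1+\frac{\Lambda}{\log(eD/\Lambda)}\quad\text{if }\Lambda\le D,\qquad\qquad
\Nf\asymp D\,\rho^{k/D}\quad\text{if }\Lambda\ge D .
\]

\section{The exponent is attained in high dimension}\label{sec:exact}
The construction above pins only about $M(N/2,D)$ atoms with moments of order $N$, because it
squares the equations that define them. At fixed $N$ this loses half of the exponent of $D$. To
recover it we use a product of independent sets. A product is cut out by the low-degree equations
of its factors, while all $N$ degrees are available to fix its weights. We map the product onto a
net of the sphere by adding one vector from each factor, as in successive refinement coding
\cite{equitz}, and then normalising.

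\begin{proposition}[product construction]\label{prop:product}
Let $N\ge4$ and $J=\min(N,5)$. Write $N=q_1+\dots+q_J$ with integers $q_j$ that differ by at most
one. Put
\[
m=\Big\lfloor\frac{D-k-3}{J}\Big\rfloor,\qquad M_j=M(q_j,m),\qquad c_k=8(k+2)^4,\qquad
Q=\prod_{j=1}^J\frac{M_j}{c_k}.
\]
If $m\ge1$ and every $M_j>c_k$, then
$F_k(N,D)\ge\max\{Q^{1/(k+1)},\,Q^{1/k}/\sqrt k\}$.
\end{proposition}

\begin{proof}
Let $\lambda$ be either of the two numbers in the maximum. We may assume $\lambda>1$.

\emph{Step 1: a net made of sums.} We find sets $A_j\subset\R^{k+1}$ with $|A_j|\le M_j$ such that
the nonzero elements of $A_1+\dots+A_J$, once normalised, form a $\lambda$-net $Y$ of $S^k$.

Let $i\in\{k,k+1\}$, let $B$ be the unit ball of $\R^i$, and put $\lambda_j=(M_j/c_k)^{1/i}>1$.
Lemma~\ref{lem:cover} gives sets $C_j$ with $B\subset C_j+\lambda_j^{-1}B$ and
$|C_j|\le M_j/(2k+4)$. Iterating these inclusions gives
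\[
B\subset C_1'+\dots+C_J'+Q^{-1/i}B,\qquad C'_j=(\lambda_1\cdots\lambda_{j-1})^{-1}C_j .
\]
If $\lambda=Q^{1/(k+1)}$, take $i=k+1$ and $A_j=C'_j$. If $\lambda=Q^{1/k}/\sqrt k$, take $i=k$.
Each of the $2k+2$ facets of $[-1,1]^{k+1}$ lies in a $k$-dimensional ball of radius $\sqrt k$. Map
the sets $C'_j$ to the linear subspace parallel to the facet by a linear similarity of ratio
$\sqrt k$, and add the centre of the facet to the first of them. Let $A_j$ be the union of the
$j$-th sets over all facets.

In both cases $|A_j|\le M_j$, and every ray from the origin contains a point $w$ with $|w|\ge1$
that is within $1/\lambda$ of some $x\in A_1+\dots+A_J$. Then $x\ne0$, and the angle between $x$
and the ray is at most $\arcsin(1/\lambda)$.

\emph{Step 2: the measure.} Choose $q_j$-independent sets $S_j\subset\R^m$ of size $M_j$, and
polynomial maps $g_j:\R^m\to\R^{k+1}$ of degree at most $q_j$ with $g_j(S_j)=A_j$. For
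$h=(h_1,\dots,h_J)$ put $g(h)=\sum_jg_j(h_j)$, and let $T=\{h\in\prod_jS_j:g(h)\ne0\}$. Write a
point of $\R^D$ as $(y,a,b,h,z)$, where $y\in\R^{k+1}$, $a,b\in\R$, $h\in\R^{Jm}$, and $z$ collects
any remaining coordinates. Let $\mu$ be uniform on the points
\[
\big(g(h)/|g(h)|,\ |g(h)|,\ |g(h)|^{1/2},\ h,\ 0\big),\qquad h\in T.
\]

\emph{Step 3: what its moments force.} On $\supp\mu$ we have
\begin{equation}\label{eq:system}
|y|^2=1,\qquad a=b^2,\qquad ay=g(h),\qquad z=0,\qquad h_j\in S_j\quad(1\le j\le J).
\end{equation}
By Lemma~\ref{lem:rigid}(ii) these conditions are polynomial equations of degree at most
$\max_jq_j+1$. This degree is at most $N/2$: it equals $2$ for $N=4,5$, and it is at most
$(N+9)/5\le N/2$ for $N\ge6$.

Let $\nu\sim_N\mu$. By Lemma~\ref{lem:rigid}(iii), \eqref{eq:system} holds on $\supp\nu$. The
polynomials $\prod_j\ell_{s_j}(h_j)$ have degree at most $N$, and on $\prod_jS_j$ they are the
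indicators of single points. So $h$ is uniform on $T$ under $\nu$. For $h\in T$, the equations
\eqref{eq:system} give $a=|g(h)|$ and $y=g(h)/|g(h)|$, leaving only the sign of $b$ free. Hence
$\supp\nu$ projects onto exactly $Y$ in the $y$ coordinates, and its other coordinates have norm at
most a constant $C$ independent of $\nu$.

Finally, multiply all coordinates other than $y$ by $\delta>0$, and let $\mu_\delta$ be the image of
$\mu$. Invertible linear maps preserve $\sim_N$. Every $\nu\sim_N\mu_\delta$ therefore has support
within Hausdorff distance $C\delta$ of $Y$. Lemma~\ref{lem:net} gives
$\Phi_{k,N}(\mu_\delta)\ge(1-C\delta)/(\lambda^{-1}+C\delta)$, which tends to $\lambda$ as
$\delta\to0$.
\end{proof}

\begin{theorem}[exact exponent]\label{thm:exact}
Let $D\to\infty$, with $N\ge4$ and $k\ge1$ allowed to depend on $D$. If $k=o(D)$ and
$\log k=o(\log M(N,D))$, then
\[
F_k(N,D)=\binom{N+D}{D}^{(1-o(1))/k}.
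\]
For fixed $N\ge4$ and $k\ge1$ we have $F_k(N,D)\asymp D^{N/k}$, with constants depending on $N$ and
$k$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:lower}. For fixed $N$ and $k$,
Proposition~\ref{prop:product} applies for large $D$ with $Q\asymp D^N$. This gives the last claim.

In general write $M=M(N,D)$. We claim that $\log M_j\sim(q_j/N)\log M$. By passing to subsequences
it suffices to treat constant $N$ and $N\to\infty$. In both cases $m\sim D/J$, because $k=o(D)$. If
$N$ is constant, then $\log M_j\sim q_j\log D$ and $\log M\sim N\log D$. If $N\to\infty$, then $J=5$
and $q_j\sim N/5$. By Stirling's formula, as $a,b\to\infty$,
\[
\log M(a,b)\sim(a+b)\log(a+b)-a\log a-b\log b .
\]
The right side is increasing in each variable and homogeneous of degree one. So
$\log M_j\sim\frac15\log M$, which proves the claim.

We have $q_j/N\ge1/9$ and $\log c_k=o(\log M)$. Hence Proposition~\ref{prop:product} applies for
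large $D$, and $\log Q\sim\log M\to\infty$. It gives
\[
k\log F_k(N,D)\ \ge\ \max\Big\{\frac{k}{k+1}\log Q,\ \ \log Q-\frac k2\log k\Big\}.
\]
Use the first term when $k\ge\sqrt{\log Q}$ and the second otherwise. In either case the right side
is $(1-o(1))\log Q$.
\end{proof}

\section{What the law predicts}\label{sec:predict}
\subsection{The forcing order grows with homological dimension}
\begin{corollary}[exact orders]\label{cor:orders}
Let $D\to\infty$. Let $k\ge1$ and $\rho$ depend on $D$, with $\rho\ge\rho_0$ for a constant
$\rho_0>1$, and put $\Lambda=k\log\rho$.
\begin{enumerate}
\item[(i)] If $\Lambda/\log D$ tends to a finite non-integer $\alpha$, then
$\Nf=\max(4,\lceil\alpha\rceil)$ for all large $D$.
\item[(ii)] If $\Lambda/\log D\to\infty$ and $\Lambda=o(D)$, then
$\Nf\sim\Lambda/\log(D/\Lambda)$.
\item[(iii)] For fixed $N\ge4$ and fixed $\rho>1$, the largest $k$ with $F_k(N,D)>\rho$ is
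$(N+o(1))\log D/\log\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $N\ge4$ and $k=O(\log D)$, Theorem~\ref{thm:exact} gives $k\log F_k(N,D)\sim N\log D$.
Together with Theorem~\ref{thm:lower}, this proves (i) and (iii).

For (ii), fix $c>0$ and take $N=\lfloor c\Lambda/\log(D/\Lambda)\rfloor$. Then $N\to\infty$ and
$N=o(D)$, so $\log M(N,D)\sim N\log(D/N)\sim c\Lambda$. Since $k=O(\Lambda)$,
Theorem~\ref{thm:exact} applies and gives $F_k(N,D)=\rho^{c+o(1)}$. Eventually this exceeds $\rho$
if $c>1$, and is less than $\rho$ if $c<1$.
\end{proof}

The lower bound needs no limit. At $D=1024$, the largest embedding dimension in \cite{kaleche}, we
have $M(4,D)<2^{36}$. All moments through order four together therefore force no bar of ratio $2$
in any dimension $k\ge36$.

The proof of Theorem~\ref{thm:lower} also applies to the expectations of any $s$ continuous
functions, and gives the bound $(s+1)^{1/k}$. Once the mean and an invertible covariance are fixed,
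Mardia's kurtosis is the expectation of a single quartic. These three statistics therefore force a
ratio of at most $\big(\binom{D+2}{2}+1\big)^{1/k}$. At the reduction dimension $D=9$ used in
\cite{kaleche} this is $56^{1/k}$.

\subsection{The shell is forced at order four, with a shrinking bar}
For the shell the forced ratio can be computed exactly. The computation is the covering radius
bound for spherical designs of Fazekas and Levenshtein \cite{fazekas}, expressed as a bar.

Let $\mu_k$ be uniform on $S^k$, and let $\gamma$ be the law of $\langle x,e\rangle$ under $\mu_k$,
for a unit vector $e\in E$. For $N=2n-1$ take the $n$-point Gauss quadrature of $\gamma$. For
$N=2n$ take the Radau quadrature with the node $-1$ and $n$ free nodes. Each rule has positive
weights and is exact through degree $N$. Let $t_1<\dots<t_n$ be its free nodes.

\begin{proposition}[the shell]\label{prop:shell}
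For $N\ge4$ we have $\Phi_{k,N}(\mu_k)=(1-t_n^2)^{-1/2}$. For $N=4$ the node is
$t_n=1/(\sqrt{k+4}-1)$.
\end{proposition}

\begin{proof}
The free nodes lie in $(-1,1)$, and $t_n>0$ because the rule has mean zero and positive variance.
Put $\theta=\arccos t_n$.

Let $\nu\sim_N\mu_k$. By Lemma~\ref{lem:rigid}(iii), $\nu$ is supported on $S^k$. Let
$p(t)=\prod_{i<n}(t-t_i)^2$, multiplied by $1+t$ if $N$ is even. Then $p\ge0$ on $[-1,1]$,
$\deg p=N-1$, $\int p\,d\gamma>0$ and $\int(t-t_n)p\,d\gamma=0$. For every unit vector $e\in E$ the
last two relations also hold for the law of $\langle x,e\rangle$ under $\nu$. So some
$x\in\supp\nu$ has $\langle x,e\rangle\ge t_n$. Lemma~\ref{lem:net} gives
$\pi_k(\supp\nu)\ge1/\sin\theta$.

Conversely, fix $e$, and spread the weight of each node $t$ uniformly on the slice
$S^k\cap\{\langle x,e\rangle=t\}$. The slice average of a polynomial of degree at most $N$ is a
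polynomial in $t$ of degree at most $N$. So the resulting measure matches $\mu_k$ through order
$N$. Let $X$ be its support.

For $r\le\sin\theta$, deform $X^r$ onto $X^r\cap E$ by orthogonal projection, and then radially to
radius $\sqrt{1-r^2}$. The radial motion stays in $X^r$. Indeed, for unit vectors $w,x$ and $s>0$,
the condition $|sw-x|<r$ reads $2\langle w,x\rangle>s+(1-r^2)/s$, and the right side decreases as
$s$ moves towards $\sqrt{1-r^2}$. The image is an open subset of a $k$-sphere that omits the
direction $e$, so $H_k(X^r)=0$. For $R>1$ the set $X^R$ is star-shaped about the origin. Hence
$\pi_k(X)\le1/\sin\theta$.

For $N=4$ the free nodes are the zeros of the quadratic orthogonal polynomial of $(1+t)\,d\gamma$.
From $\int t^2d\gamma=1/(k+1)$ and $\int t^4d\gamma=3/((k+1)(k+3))$, this polynomial is
$(k+3)t^2-2t-1$.
\end{proof}

\begin{center}
\begin{tabular}{lcccc}
\toprule
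homological dimension $k$ & $1$ & $2$ & $8$ & $k\to\infty$\\
\midrule
ratio forced by the shell at order four & $1.70$ & $1.38$ & $1.09$ & $1+(1+o(1))/(2k)$\\
\bottomrule
\end{tabular}
\end{center}

With Theorem~\ref{thm:lower}, this confirms the threshold observed in \cite{kaleche}, for \v{C}ech
bars and the full set of moments. In every dimension $k\ge1$ the bar of the shell is first forced
at order four. The ratio that is forced tends to $1$ as $k$ grows.

\section{A filling inequality with the best constant}\label{sec:content}
Corollary~\ref{cor:points} leaves a factor polynomial in $k$. When the balls may have different
radii, the barrier method gives an exactly sharp statement. For compact $K\subset\R^D$, let
$\HC_k(K)$ be the infimum of $\sum_ir_i^k$ over countable covers of $K$ by balls $B(x_i,r_i)$ with
arbitrary centres in $\R^D$.

\begin{theorem}[filling radius and content in Euclidean space]\label{thm:content}
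Let $1\le k<D$ and let $K\subset\R^D$ be compact and nonempty. If $R>\HC_k(K)^{1/k}$, then
$K\subset K^R$ is $k$-trivial. For every such $k$ and $D$, the statement becomes false if
$\HC_k(K)^{1/k}$ is multiplied by a constant less than $1$.
\end{theorem}

\begin{proof}
By enlarging the balls slightly and using compactness, choose a finite cover with $r_i>0$ and
$\sum_ir_i^k<R^k$. We may assume that each $K_i=K\cap B(x_i,r_i)$ is nonempty. Fix $\eta>0$ with
$(1+\eta)^{k+1}\sum_i(r_i/R)^k<1$.

\emph{Step 1: recentring.} We claim that for each $i$ and each $y\notin K^R$ there is a ball
$B(x',r')\supset K_i$ with $x'\neq y$ and $r'/|y-x'|\le r_i/R$. If $|y-x_i|\ge R$, use
$B(x_i,r_i)$. Otherwise translate so that $y=0$. Then $|p|\ge R$ for all $p\in K_i$, and
$x_i\ne0$ because $r_i<R$. Put $\kappa=R^2/|x_i|^2>1$. For $p\in K_i$,
\begin{align*}
|p-\kappa x_i|^2&=(1-\kappa)|p|^2+\kappa|p-x_i|^2+(\kappa^2-\kappa)|x_i|^2\\
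&\le(1-\kappa)R^2+\kappa r_i^2+(\kappa-1)R^2=\kappa r_i^2 .
\end{align*}
Since $|\kappa x_i|=\sqrt\kappa\,R$, the ball $B(\kappa x_i,\sqrt\kappa\,r_i)$ proves the claim.

The set $B(x_i,R)\setminus K^R$ is compact. Hence there is a finite family of balls containing
$K_i$ such that, for every $y\notin K^R$, one of them satisfies $r'/|y-x'|\le(1+\eta)r_i/R$. Let
$G_1,\dots,G_L$ be their Gaussian barriers.

\emph{Step 2: a smooth minimum.} Restrict all barriers to a common half-space $t\ge-\tau$. For
$s>0$ the power mean $\psi(v)=(L^{-1}\sum_lv_l^{-s})^{-1/s}$ is smooth, increasing and concave on
the positive orthant. It satisfies $\min_lv_l\le\psi(v)\le L^{1/s}\min_lv_l$. Choose $s$ with
$L^{1/s}\le1+\eta$, and put $\mathbf G=(G_1,\dots,G_L)$ and $u_i=\psi(\mathbf G)$. For an
orthonormal basis $e_1,\dots,e_k$ of a subspace $P$,
\[
\partial_tu_i-\tr_P\nabla_y^2u_i=\sum_{l=1}^L\partial_l\psi\,\big(\partial_tG_l-\tr_P\nabla_y^2G_l\big)
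-\sum_{j=1}^k\nabla^2\psi(\partial_{e_j}\mathbf G,\partial_{e_j}\mathbf G)\ \ge\ 0 .
\]
So $u_i$ is a $k$-barrier. By Lemma~\ref{lem:gauss}, $u_i(\cdot,0)\ge1$ on $K_i$, and
$u_i(y,t)\le(1+\eta)^{k+1}(r_i/R)^k$ for $y\notin K^R$. Lemma~\ref{lem:morse} now applies to
$u=\sum_iu_i$, by the choice of $\eta$.

\emph{Sharpness.} The unit sphere $K=S^k$ is covered by one unit ball, so $\HC_k(K)\le1$. Its
fundamental class survives in $K^1$, because $K^1$ misses $E^\perp$.
\end{proof}

\section{Discussion and limitations}
\textbf{Constants.} For general $(k,\rho,D)$ the forcing order is determined only up to the factor
$28$ of Theorem~\ref{thm:law}, which we have not optimised. The exact statements of
Theorem~\ref{thm:exact} and Corollary~\ref{cor:orders} need $D\to\infty$ and $k=o(D)$.

\textbf{Exact moments.} The lower bound on the order holds all the more for a monitor that knows
moments only approximately. The examples that attain it use exact moments and are finitely
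supported. Those of \S\ref{sec:exact} are also thin in the auxiliary directions. They show that the
lower bound cannot be improved, and we make no claim about the sample size needed to use them.

\textbf{The adversary.} The measure in Theorem~\ref{thm:lower} is a reweighted finite subset of the
reference, and bars are computed from supports. The theorem covers finitely many expectations. It
does not cover nearest-neighbour statistics or the full kernel discrepancy, both of which are also
used in \cite{kaleche}.

\textbf{Euclidean structure.} Theorems~\ref{thm:mass} and~\ref{thm:content} use the Euclidean norm,
and they give no bound on Urysohn width. The results of \cite{llnr,papasoglu,nabutovsky} have
larger constants but hold for general metric spaces and do bound width.

\section{Conclusion}
A $k$-dimensional \v{C}ech bar of ratio $\rho$ costs $\rho^k$ points in Euclidean space, up to a
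factor polynomial in $k$. An adversary who must match the moments through order $N$ needs at most
$\binom{N+D}{D}$ points. Comparing these two numbers gives the least order at which such a bar can
be forced, up to an absolute constant for all $1\le k<D$, and asymptotically exactly in the
high-dimensional ranges of Corollary~\ref{cor:orders}. Fourth moments can force some bar in every
dimension $1\le k<D$. For a fixed ratio $\rho>1$ they can do so up to dimension
$(4+o(1))\log D/\log\rho$, and no further.

\end{document}
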